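\documentclass[abstract=true]{scrartcl}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,booktabs,enumitem}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}

\newcommand{\dom}{\operatorname{dom}}
\newcommand{\alt}{\operatorname{Alt}}
\newcommand{\dv}[1]{\llbracket #1\rrbracket}
\newcommand{\rd}[2]{\lfloor #1\rfloor_{#2}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}

\title{Propagation complete encodings of weakly decomposable and nested NNFs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ku\v{c}era and Savick\'y proved that every decomposable negation normal
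form (DNNF), also over finite domains, has a propagation complete (PC) CNF
encoding of polynomial size. We ask how far decomposability can be relaxed
in this result. We consider NNFs whose leaves are unary constraints
$x\in A$, and we represent the variables by the direct encoding. Such an NNF
is \emph{nested} if, in every proof tree, the sets imposed on any one
variable form a chain. We show that every nested NNF can be converted into a
PC encoding in polynomial time. Over boolean variables this covers all weakly
decomposable NNFs, which are known to be exponentially more succinct than
DNNFs. Among hereditary conditions on the sets that a proof tree may impose on
a variable, nestedness is the exact limit. A condition which allows two
incomparable sets together admits NNFs of size $s$ for which every encoding
that implements consistency has length $2^{s^{\Omega(1)}}$. This lower bound
is derived from the monotone complexity of bipartite matching.
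\end{abstract}

\section{Introduction}

A negation normal form (NNF) is decomposable if the inputs of each
conjunction share no variable~\cite{D99}. Satisfiability of a DNNF under a
partial assignment can be decided by one pass through the circuit, and this
makes DNNFs a convenient starting point for CNF encodings of constraints.

The strength of an encoding is measured by what unit propagation achieves on
it. An encoding \emph{implements consistency} if unit propagation refutes
every inconsistent partial assignment of the main variables. It is \emph{unit
refutation complete} (URC, \cite{V94}) if the same holds for partial
assignments of all variables, including the auxiliary ones. It is
\emph{propagation complete} (PC, \cite{BM12}) if, in addition, unit
propagation finds every literal implied by a consistent partial assignment.

Ab\'{\i}o et al.~\cite{AGMES16} gave a PC encoding of decision diagrams and
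asked for PC encodings of more general classes of NNFs. Ku\v{c}era and
Savick\'y~\cite{KS22} constructed one for all DNNFs, including DNNFs over
finite domains. They later allowed the leaves to be formulas which are
already PC encodings~\cite{KS21}. In both constructions the conjunctions of
the circuit have to be decomposable.

The one-pass satisfiability test needs less than that. A boolean NNF is
\emph{weakly decomposable} (a wDNNF, \cite{ACGKS18}) if no conjunction has a
literal below one input and its negation below another. Illner and
Ku\v{c}era~\cite{IK24} showed that wDNNFs support the same standard queries
and transformations as DNNFs, and they implemented a compiler for them. This
language is exponentially more succinct than DNNF~\cite{BCMS14,CM21}, so
translating to DNNF does not give small encodings. We are not aware of an
earlier PC encoding of wDNNFs of polynomial size.

In this paper, we determine which hereditary rules for sharing variables are
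compatible with polynomial PC encodings. We work with finite domains, the
direct encoding, and leaves of the form $x\in A$. We call an NNF \emph{nested}
if two leaves on the same variable which lie below different inputs of a
conjunction always carry sets comparable by inclusion. Nested NNFs include the
multivalued DNNFs of~\cite{KS22} and all wDNNFs. A stricter condition of this
kind is the weak test-once property of decision graphs~\cite{DJ22}. Our main
result is a polynomial time construction of a PC encoding for every nested
NNF\@. Conversely, if a hereditary rule allows a single pair of incomparable
sets, then even implementing consistency requires exponential length. The
converse is a short deduction from the work of Bessiere et al.~\cite{BKNW09}
and Cavalar et al.~\cite{CGRSS25}. The new work is in the construction.

The models of the encoding in~\cite{KS22} are the minimal certificates of the
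circuit. We show that this choice of models forces exponential length already
for monotone circuits. We therefore keep it only for an upper part of the
circuit, where we use a variant of the separators of~\cite{KS22}. In the lower
part, we use variables which stand for implications between gates. Variables
for binary clauses were used for URC encodings of q-Horn formulas
in~\cite{KS20}, and running a separate copy of the propagation for each tested
literal is a known technique~\cite{BKNW09,B10}. We switch off unused
subcircuits as in the extended dual rail encoding of~\cite{KS21}.

The main difficulty is to pass information about a shared variable $x$
through the upper part. An auxiliary variable which says ``if gate $v$ is
used, then $x\in U$'' can be set to true by the solver, and then it becomes a
new constraint. We identify a chain of sets $U$ for each gate, its
\emph{cuts}, for which these constraints are harmless and which still carry
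all the information needed for propagation.

Section~\ref{sec:def} fixes the notation and Section~\ref{sec:main} states the
results. Section~\ref{sec:skeleton} splits a nested NNF into the two parts and
Section~\ref{sec:cuts} studies the cuts. The encoding and the proof of the
main result are in Section~\ref{sec:encoding}. The lower bounds are proved in
Section~\ref{sec:lower}, and Section~\ref{sec:conclusion} lists open problems.

\section{Definitions}
\label{sec:def}

\subsection{Propagation Complete Encodings}

Let $f$ be a constraint on $n\ge1$ variables, where each variable $x$ has a
non-empty finite domain $\dom(x)$. The \emph{direct encoding} has a boolean
\emph{main variable} $\dv{x=a}$ for every $x$ and $a\in\dom(x)$. A CNF formula
$\varphi$ is an \emph{encoding} of $f$ if the following holds. An assignment
of the main variables extends to a model of $\varphi$ if and only if it makes
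exactly one $\dv{x=a}$ true for every $x$ and the selected values satisfy $f$.
The \emph{length} of $\varphi$ is the total number of occurrences of literals.

A \emph{partial assignment} is a set of literals without a complementary pair.
Unit propagation derives a literal of a clause once the negations of the other
literals are derived, and it derives $\bot$ from two complementary literals.
We write $\vdash_1$ for derivability by these rules. An encoding $\varphi$
\emph{implements consistency} if $\varphi\land\alpha\vdash_1\bot$ whenever
$\alpha$ is a partial assignment of the main variables and
$\varphi\land\alpha$ is unsatisfiable. It is \emph{PC} if, for every partial
assignment $\alpha$ and literal $l$ on any of its variables,
$\varphi\land\alpha\models l$ implies $\varphi\land\alpha\vdash_1 l$ or
$\varphi\land\alpha\vdash_1\bot$. A PC encoding implements consistency.

A partial assignment $\alpha$ is \emph{closed} if unit propagation on
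$\varphi\land\alpha$ derives neither $\bot$ nor a literal outside $\alpha$. If
a closed $\alpha$ falsifies all literals of a clause except possibly one, then
it contains that one. To show that $\varphi$ is PC, it is enough to find, for
every closed $\alpha$ and every literal $l\notin\alpha$, a model of
$\varphi\land\alpha\land\neg l$.

\subsection{NNFs over Finite Domains}

An \emph{NNF} $D$ is a rooted directed acyclic graph. Its leaves are labeled
with constraints $x\in A$, where $\emptyset\ne A\subseteq\dom(x)$. Its inner
vertices are labeled with $\land$ or $\lor$, and edges lead from a vertex to
its inputs. We assume that every inner vertex has two inputs and that no two
leaves have the same label. Both can be achieved with a linear increase of
size. The \emph{size} of $D$ is its number of vertices.

For a vertex $v$, let $\cA_x(v)$ be the family of the sets $A$ such that a leaf
$x\in A$ is reachable from $v$. Every vertex is reachable from itself. A
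\emph{proof tree} of $D$ is obtained by unfolding $D$ into a formula and,
starting at the root, keeping both inputs of each $\land$-vertex and one input
of each $\lor$-vertex. Two sets are \emph{comparable} if one contains the
other. A \emph{chain} is a family of pairwise comparable sets.

\section{Nested NNFs and the Main Result}
\label{sec:main}

\begin{definition}
An NNF is \emph{nested} if, for every vertex $v=u\land w$ and every variable
$x$, each set in $\cA_x(u)$ is comparable with each set in $\cA_x(w)$.
\end{definition}

Equivalently, in every proof tree the sets imposed on each variable form a
chain. The condition can be checked in polynomial time.

\begin{theorem}
\label{thm:main}
A nested NNF of size $s$ on $n$ variables with domains of size at most $d$ can
be converted in polynomial time into a PC encoding of length
$O(s^4+nd^2s^2)$ which uses the direct encoding of the variables.
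\end{theorem}

\begin{corollary}
A wDNNF can be converted in polynomial time into a PC encoding of the same
boolean function.
\end{corollary}

\begin{proof}
Eliminate the constants, the case of a constant function being trivial. Read
$x$ as $x\in\{1\}$ and $\neg x$ as $x\in\{0\}$. Weak decomposability says that
the resulting NNF is nested. In the encoding from Theorem~\ref{thm:main},
rename $\dv{x=1}$ to $x$ and regard $\dv{x=0}$ as an auxiliary variable.
\end{proof}

The next theorem shows what happens when nestedness fails.

\begin{theorem}
\label{thm:lower}
Let $A$ and $B$ be incomparable subsets of a fixed finite set $\Sigma$. For
every $k\ge2$, there is an NNF $F_k$ of size $O(k^3)$, on variables with domain
$\Sigma$, with the following properties.
\begin{enumerate}[label=(\alph*)]
\item $F_k$ is a conjunction of two decomposable NNFs. The leaves of the first
use only the set $A$ and the leaves of the second use only the set $B$.
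\item Every encoding of $F_k$ that implements consistency has length at least
$2^{k^{1/3-o(1)}}$.
\end{enumerate}
\end{theorem}

A \emph{hereditary rule} over a finite set $\Sigma$ is a family $\cH$ of
multisets of non-empty subsets of $\Sigma$ which is closed under taking
submultisets. An NNF on variables with domain $\Sigma$ \emph{obeys} $\cH$ if,
for every proof tree and every variable $x$, the sets in the leaves of the
tree on $x$ form a member of $\cH$. Decomposability, weak decomposability and
nestedness are all expressed by hereditary rules.

\begin{corollary}
\label{cor:dichotomy}
Let $\cH$ be a hereditary rule over a finite set $\Sigma$. If every member of
$\cH$ is a chain, then the NNFs obeying $\cH$ can be converted into PC
encodings in polynomial time. Otherwise, there are NNFs obeying $\cH$, of
unbounded size $s$, for which every encoding that implements consistency has
length $2^{s^{\Omega(1)}}$.
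\end{corollary}

\begin{proof}
In the first case, Theorem~\ref{thm:main} applies. In the second case, $\cH$
contains a pair $\{A,B\}$ of incomparable sets and all subsets of this pair.
By Theorem~\ref{thm:lower}(a), the corresponding NNFs $F_k$ obey $\cH$.
\end{proof}

In Sections~\ref{sec:skeleton} to~\ref{sec:encoding}, $D$ is a nested NNF of
size $s$ which represents a constraint $f$. We construct its encoding in three
steps:
\begin{enumerate}[label=(\alph*)]
\item split $D$ into a skeleton, which behaves like a DNNF, and blocks, which
behave like monotone circuits,
\item compute the cuts of each node of the skeleton,
\item write down the clauses of Table~\ref{tab:clauses}.
\end{enumerate}

\section{The Skeleton and its Trees}
\label{sec:skeleton}

A vertex $v$ of $D$ is \emph{simple} if $\cA_x(v)$ is a chain for every $x$.
The leaves are simple, and so is every vertex below a simple vertex. The
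\emph{skeleton} of $D$ has three kinds of \emph{nodes}.
\begin{itemize}
\item The \emph{gates} are the vertices of $D$ which are not simple.
\item Each edge from a gate to a simple vertex $u$ is redirected to a new
leaf $\ell$, called a \emph{block}. The block holds a private copy of the
subcircuit rooted at $u$, and we put $\cA_x(\ell)=\cA_x(u)$.
\item Each edge leaving a $\lor$-gate is then subdivided by a new node, called
a \emph{link}.
\end{itemize}
If the root of $D$ is simple, the skeleton is a single block holding $D$.
Gates and blocks are called \emph{proper} nodes. The skeleton has $O(s)$ nodes
and edges, and its root is denoted by $\rho$.

\begin{lemma}
\label{lem:disjoint}
No node of the skeleton is reachable from both inputs of a $\land$-gate.
\end{lemma}

\begin{proof}
Suppose otherwise, and let $z$ be the first such node in a topological order.
Two paths from the gate to $z$ through different inputs enter $z$ by different
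edges. Blocks and links have only one incoming edge, so $z$ is a gate. Then
some $\cA_x(z)$ contains two incomparable sets. Both occur below both inputs,
which contradicts nestedness.
\end{proof}

A \emph{tree} is a set $T$ of nodes obtained by starting at $\rho$ and
repeatedly adding both inputs of a $\land$-gate, one link of a $\lor$-gate, or
the child of a link. By Lemma~\ref{lem:disjoint}, no node is added twice, so
$T$ is a rooted tree. Every initial part of this process can be completed to a
tree. In particular, every path from $\rho$ lies in a tree.

The \emph{groups} of a node $w$ are the following sets: the set of its parents
if $w\ne\rho$, the set of its two links if $w$ is a $\lor$-gate, and $\{u\}$
for each child $u$ if $w$ is a $\land$-gate or a link. A tree containing $w$
contains a member of each group of $w$.

For a node $v$, let $\alt(v)$ be the set of the links $e$ such that $v$ is not
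reachable from $e$, but $v$ is reachable from the parent of $e$ and is
different from it. The sets $\{v\}\cup\alt(v)$ take over the role of the
separators of~\cite{KS22}.

\begin{lemma}
\label{lem:alt}
Every tree contains exactly one node of $\{v\}\cup\alt(v)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:disjoint}, the nodes of a tree $T$ from which $v$ is
reachable form a path $P$ starting at $\rho$. Let $q$ be its last node. The
parent of a link in $T\cap\alt(v)$ lies on $P$. Its only child in $T$ is this
link, which is not on $P$, so the parent is $q$. If $q=v$, there is therefore
no such link. If $q\ne v$, then $v\notin T$, and $v$ is reachable from a child
of $q$ which is not in $T$. Hence $q$ is a $\lor$-gate, and its link in $T$ is
the only node of $T\cap\alt(v)$.
\end{proof}

\section{Cuts}
\label{sec:cuts}

In this section, we fix a variable $x$, write $\Sigma=\dom(x)$, and omit the
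index $x$. For a proper node $v$, let $\Lambda(v)$ be the closure of
$\cA(v)\cup\{\emptyset,\Sigma\}$ under union and intersection. A set
$Y\subseteq\Sigma$ \emph{fits} $v$ if it is comparable with every set in
$\cA(v)$. A set comparable with $X$ and $X'$ is comparable with $X\cup X'$ and
$X\cap X'$. Hence, a set which fits $v$ is comparable with every member of
$\Lambda(v)$.

\begin{definition}
A \emph{cut} of a proper node $v$ is a member of $\Lambda(v)$ which fits $v$.
The family of the cuts of $v$ is denoted by $\cU(v)$. For a link $e$ with
parent $q$ and child $c$, we put $\cU(e)=\cU(q)\cup\cU(c)$.
\end{definition}

Every $\cU(v)$ contains $\emptyset$ and $\Sigma$. For a block $\ell$, we have
$\cU(\ell)=\Lambda(\ell)=\cA(\ell)\cup\{\emptyset,\Sigma\}$.

\begin{lemma}
\label{lem:bracket}
Assume that $Y$ fits a proper node $v$. Let $L$ be the union of the sets in
$\cA(v)$ contained in $Y$, and let $H$ be the intersection of the other sets
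in $\cA(v)$. (An empty intersection is $\Sigma$.) Then $L\subseteq Y\subseteq
H$, both $L$ and $H$ are cuts of $v$, and every $X\in\Lambda(v)$ satisfies
$X\subseteq L$ or $X\supseteq H$.
\end{lemma}

\begin{proof}
The sets in $\cA(v)$ which are not contained in $Y$ contain $Y$, so
$L\subseteq Y\subseteq H$. The property ``$X\subseteq L$ or $X\supseteq H$''
holds for the generators of $\Lambda(v)$ and is preserved by union and
intersection. It implies that $L$ and $H$ fit $v$.
\end{proof}

Taking $X=Y$ shows that a cut $Y$ equals its own $L$ or $H$. Moreover, the
sets in $\cA(v)$ contained in $Y$ are those of size at most $|Y|$. This leaves
at most $2(|\Sigma|+1)$ candidates, so the cuts can be computed in polynomial
time.

\begin{lemma}
\label{lem:chain}
Let $T$ be a tree.
\begin{enumerate}[label=(\alph*)]
\item If $u,v\in T$ are proper and $u$ is not strictly below $v$ in $T$, then
every cut of $u$ fits $v$.
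\item The family $\bigcup_{v\in T}\cU(v)$ is a chain.
\item A cut of an input of a $\land$-gate is a cut of that gate.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $u=v$ or $u$ is above $v$, then $\cA(v)\subseteq\cA(u)$. Otherwise, $u$
and $v$ lie below different inputs of a $\land$-gate. By nestedness, every set
in $\cA(v)$ fits $u$, so it is comparable with every member of $\Lambda(u)$.

(b) The parent and the child of a link in $T$ are in $T$, so it is enough to
consider two proper nodes. One of them is not strictly below the other, and
(a) applies.

(c) The cut belongs to $\Lambda$ of the gate. The two inputs lie in a common
tree, so by (a) the cut fits both of them.
\end{proof}

In particular, every $\cU(w)$ is a chain and has at most $|\Sigma|+1$ members.
For $U\subseteq\Sigma$, let $\rd{U}{w}$ be the largest member of $\cU(w)$
contained in $U$. The next lemma says that nothing is lost when a cut is
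rounded in this way at every step of a path.

\begin{lemma}
\label{lem:round}
Assume that $w$ lies on the path between $v$ and $v'$ in a tree $T$, and let
$U\in\cU(v)$. Then $\rd{\rd{U}{w}}{v'}=\rd{U}{v'}$.
\end{lemma}

\begin{proof}
We show that for all $X\in\cU(v)$ and $Y\in\cU(v')$, some $Z\in\cU(w)$ lies
between $X$ and $Y$, that is, $X\subseteq Z\subseteq Y$ or $Y\subseteq
Z\subseteq X$. For $X=U$ and $Y=\rd{U}{v'}$, this gives $Y\subseteq
Z\subseteq\rd{U}{w}\subseteq U$, and the lemma follows.

The claim is clear if $w$ is an end of the path, since $X$ and $Y$ are
comparable. Assume that it is not. If an end is a link, move it to the parent
or child of which the given set is a cut. The node $w$ stays on the path. If
$w$ is a link, then its child $c$ is now on the path and
$\cU(c)\subseteq\cU(w)$, so we may replace $w$ with $c$. We may therefore
assume that $v$, $w$, $v'$ are distinct proper nodes. By symmetry, we may also
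assume that $v$ is strictly below $w$.

If $v'$ is not below $w$, then $Y$ fits $w$ by Lemma~\ref{lem:chain}(a), and
$X\in\Lambda(w)$. Lemma~\ref{lem:bracket} gives $X\subseteq L\subseteq Y$ or
$Y\subseteq H\subseteq X$ for cuts $L$ and $H$ of $w$.

If $v'$ is below $w$, then $w$ is a $\land$-gate. Let $u$ be its input on the
side of $v$. Then $Y$ fits $u$ and $X\in\Lambda(u)$, so the same argument
gives a cut of $u$ between $X$ and $Y$. It is a cut of $w$ by
Lemma~\ref{lem:chain}(c).
\end{proof}

It remains to find the nodes at which the exclusion of a value $b\in\Sigma$
can be detected. For a proper node $v$, let $O(v)$ be the union of the sets in
$\cA(v)$ which omit $b$. We call $v$ \emph{pure} if $O(v)$ is a cut of $v$. If
$\rho$ is pure, let $E_b=\{\rho\}$. Otherwise, let $E_b$ be the set of the
links whose parent is not pure and whose child is pure. For $e\in E_b$, put
$N_b(e)=\rd{\Sigma\setminus\{b\}}{e}$.

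\begin{lemma}
\label{lem:exit}
Let $T$ be a tree and $b\in\Sigma$.
\begin{enumerate}[label=(\alph*)]
\item $T$ contains a node of $E_b$.
\item If $e\in T\cap E_b$, then every set $Y\in\bigcup_{v\in T}\cU(v)$ which
omits $b$ is contained in $N_b(e)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Every block is pure. If both inputs $u$, $u'$ of a $\land$-gate $w$ are
pure, then $O(u)$ and $O(u')$ are cuts of $w$ by Lemma~\ref{lem:chain}(c).
They are comparable, so $O(w)=O(u)\cup O(u')$ is one of them and $w$ is pure.
Assume that $\rho$ is not pure, and descend in $T$ through proper nodes which
are not pure as long as possible. The descent stops at a $\lor$-gate, and the
link of this gate in $T$ belongs to $E_b$.

(b) First, every member of $\Lambda(v)$ which omits $b$ is contained in
$O(v)$. Indeed, the property ``$b\in X$ or $X\subseteq O(v)$'' holds for the
generators and is preserved by union and intersection.

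It is enough to find a member of $\cU(e)$ which contains $Y$ and omits $b$. We
may assume that $Y$ is a cut of a proper node $v\in T$. If $\rho$ is pure, then
$e=\rho$ and $Y\in\Lambda(\rho)$, so $O(\rho)$ works. Otherwise, $e$ is a link
with parent $q$ and child $c$. If $v=c$ or $v$ is below $c$ in $T$, then
$Y\in\Lambda(c)$, and $O(c)$ works.

In the remaining case, $v$ is not strictly below $q$ in $T$, so $Y$ fits $q$.
Let $L\subseteq Y\subseteq H$ be the cuts of $q$ from Lemma~\ref{lem:bracket}.
Suppose that $b\in H$. Then the sets in $\cA(q)$ which omit $b$ are exactly
those contained in $Y$. Thus $O(q)=L$ and $q$ is pure, a contradiction. Hence
$b\notin H$, and $H$ works.
\end{proof}

\section{PC Encoding of a Nested NNF}
\label{sec:encoding}

We restore the index $x$ in $\cU_x(v)$, $E_{x,b}$ and $N_{x,b}(e)$. For a
block $\ell$, let $V_\ell$ be the vertex set of its copy and let $r$ be the
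root of the copy. The symbol $\bot$ also serves as an extra element outside
$V_\ell$.

\subsection{The Models and the Clauses}

\begin{definition}
A \emph{witness} consists of
\begin{itemize}
\item a tree $T$,
\item a value $a_x$ and a set $W_x$ with $a_x\in W_x\subseteq\dom(x)$ for every
variable $x$,
\item a set $M_\ell\subseteq V_\ell$ containing $r$ for every block
$\ell\in T$.
\end{itemize}
We require that $M_\ell$ contains both inputs of each of its $\land$-vertices
and at least one input of each of its $\lor$-vertices. Moreover, if $M_\ell$
contains a leaf $x\in A$, then $W_x\subseteq A$ and $M_\ell$ contains every
leaf $x\in B$ of the block with $B\supseteq A$.
\end{definition}

\begin{lemma}
\label{lem:witness}
The values $(a_x)$ satisfy $f$ if and only if they are the values of a
witness.
\end{lemma}

\begin{proof}
For the values of a witness, all vertices in the sets $M_\ell$ evaluate to
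true. So do all nodes of $T$, including $\rho$. Conversely, if the values
satisfy $f$, choose a tree of true nodes, put $W_x=\{a_x\}$, and let $M_\ell$
consist of the true vertices of the block.
\end{proof}

The encoding has the following variables. We list each of them with the
condition under which a witness makes it true.
\begin{center}
\begin{tabular}{lll}
\toprule
variable & range & true if\\
\midrule
$\dv{x=a}$ & $a\in\dom(x)$ & $a_x=a$\\
$v$ & $v$ a node & $v\in T$\\
$m_x(v,U)$ & $U\in\cU_x(v)$ & $v\notin T$ or $W_x\subseteq U$\\
$p_\ell(g,h)$ & $g,h\in V_\ell\cup\{\bot\}$ &
$\ell\notin T$ or $g\notin M_\ell$ or $h\in M_\ell$\\
\bottomrule
\end{tabular}
\end{center}
There are two exceptions. The symbol $m_x(v,\emptyset)$ stands for the literal
$\neg v$, and $p_\ell(r,\bot)$ stands for $\neg\ell$. Both conventions agree
with the last column. We call the literals $m_x(v,U)$ \emph{markers}. The
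formula $\psi$ consists of the clauses in Table~\ref{tab:clauses}.

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
group & clauses & condition\\
\midrule
X & $\bigvee_a\dv{x=a}$,\quad $\neg\dv{x=a}\lor\neg\dv{x=b}$ & $a\ne b$\\
S & $v\lor\bigvee\alt(v)$,\quad $\neg v\lor\neg e$ & $e\in\alt(v)$\\
\midrule
M1 & $m_x(v,\dom(x))$,\quad $m_x(v,U)\to m_x(v,U')$ & $U\subseteq U'$\\
M2 & $\bigwedge_{w'\in G}m_x(w',\rd{U}{w'})\to m_x(w,U)$ & $G$ a group of $w$\\
M3 & $v\land m_x(v,U)\to\bigvee_{a\in U}\dv{x=a}$ & \\
M4 & $v\land m_x(v,U)\to m_x(v',U')$ & $U\subseteq U'$, any nodes $v,v'$\\
M5 & $\dv{x=b}\to\bigvee_{e\in E_{x,b}}\neg m_x(e,N_{x,b}(e))$ & $b\in\dom(x)$\\
\midrule
B1 & $p_\ell(g,g)$,\quad $p_\ell(g,r)$,\quad $p_\ell(\bot,g)$ & \\
B2 & $p_\ell(g,g_1)$,\quad $p_\ell(g,g_2)$ & $g=g_1\land g_2$\\
B3 & $p_\ell(z,z')$ & leaves $x\in A$, $x\in B$ with $A\subseteq B$\\
B4 & $p_\ell(g_1,h)\land p_\ell(g_2,h)\to p_\ell(g,h)$ & $g=g_1\lor g_2$\\
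B5 & $p_\ell(g,g')\land p_\ell(g',h)\to p_\ell(g,h)$ & \\
B6 & $p_\ell(g,h)\lor p_\ell(r,g)$,\quad $p_\ell(g,h)\lor p_\ell(h,\bot)$ & \\
\midrule
L1 & $p_\ell(r,z)\to m_x(\ell,A)$ & $z$ a leaf $x\in A$\\
L2 & $\neg p_\ell(z,\bot)\to\bigvee_{a\in A}\dv{x=a}$ & $z$ a leaf $x\in A$\\
L3 & $\neg p_\ell(z,\bot)\to m_x(v,U)$ & $z$ a leaf $x\in A$, $A\subseteq U$\\
\bottomrule
\end{tabular}
\caption{The clauses of $\psi$. The indices take all values for which the
literals are defined. In B3, $z$ is the leaf $x\in A$ and $z'$ is the leaf
$x\in B$.}
\label{tab:clauses}
\end{table}

\begin{lemma}
\label{lem:sound}
Every witness satisfies $\psi$.
\end{lemma}

\begin{proof}
Group S holds by Lemma~\ref{lem:alt}. For M2, assume that $w\in T$. Some
$w'\in G$ is in $T$, and its marker gives
$W_x\subseteq\rd{U}{w'}\subseteq U$. For M5, assume that $a_x=b$. By
Lemma~\ref{lem:exit}(a), $T$ contains some $e\in E_{x,b}$. Since
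$b\in W_x\setminus N_{x,b}(e)$, the marker of $e$ in the clause is false. The
other groups are immediate from the definition of a witness.
\end{proof}

\begin{example}
Let $\dom(x)=\{1,2,3,4\}$ and $\dom(y)=\{0,1\}$. Let $D$ have the root
$\rho=u\land w$, where
\[
u=\bigl((x\in\{1\})\lor(x\in\{2\})\bigr)\lor(y\in\{0\}),\qquad
w=(x\in\{1,2,3\})\lor(x\in\{1,2,4\}).
\]
This NNF is nested, although both $u$ and $w$ contain incomparable sets. For
the variable $x$, every gate has the cuts $\emptyset$, $\{1,2\}$ and
$\dom(x)$. The set $E_{x,3}$ consists of the two links $e_1$, $e_2$ of $w$,
with $N_{x,3}(e_1)=\{1,2\}$ and $N_{x,3}(e_2)=\{1,2,4\}$. The marker
$m_x(e_2,\{1,2,4\})$ is derived without any assumption. From $\neg\dv{y=0}$,
unit propagation derives $m_x(u,\{1,2\})$, and M2 passes this marker through
$\rho$ and $w$ to $e_1$. Then M5 gives $\neg\dv{x=3}$.
\end{example}

\subsection{Propagation Completeness}

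Fix a closed partial assignment $\alpha$. A node $v$ is \emph{live} if
$\neg v\notin\alpha$. The root is live, since $\alt(\rho)=\emptyset$ and so S
contains the unit clause $\rho$. Let
$\Delta_x=\{a\in\dom(x)\mid\neg\dv{x=a}\notin\alpha\}$. A set
$A\subseteq\dom(x)$ is \emph{admissible} if
\begin{itemize}
\item $A\cap\Delta_x\ne\emptyset$, and
\item $A\not\subseteq U$ whenever $\neg m_x(v,U)\in\alpha$ for some node $v$.
\end{itemize}

\begin{lemma}
\label{lem:adm}
A set $U\in\cU_x(v)$ is admissible in each of the following two cases:
\begin{enumerate}[label=(\alph*)]
\item $v$ is live and $m_x(v,U)\in\alpha$,
\item $v\in\alpha$ and $\neg m_x(v,U)\notin\alpha$.
\end{enumerate}
Moreover, if $z$ is a leaf $x\in A$ of a block $\ell$ and
$p_\ell(z,\bot)\notin\alpha$, then $A$ is admissible.
\end{lemma}

\begin{proof}
If $U$ is not admissible, then $\alpha$ falsifies the conclusion of a clause
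in M3 or M4 with the premise $v\land m_x(v,U)$. In case (a), this forces
$\neg v\in\alpha$. In case (b), it forces $\neg m_x(v,U)\in\alpha$. Both
contradict the assumption. If $A$ is not admissible, then L2 or L3 forces
$p_\ell(z,\bot)\in\alpha$.
\end{proof}

For a block $\ell$ and $h\in V_\ell\cup\{\bot\}$, define
\[
M_\ell(h)=\{g\in V_\ell\cup\{\bot\}\mid p_\ell(g,h)\notin\alpha\}.
\]
We call $h$ \emph{avoidable} in $\ell$ if $p_\ell(r,h)\notin\alpha$. Note that
$\bot$ is avoidable in every live block.

\begin{lemma}
\label{lem:block}
Let $h$ be avoidable in $\ell$ and let $M=M_\ell(h)$.
\begin{enumerate}[label=(\alph*)]
\item $M$ contains $r$ and contains neither $h$ nor $\bot$.
\item If $p_\ell(g,g')\in\alpha$ and $g\in M$, then $g'\in M$.
\item Every $\lor$-vertex in $M$ has an input in $M$.
\item If $\neg p_\ell(g,g')\in\alpha$, then $g\in M$ and $g'\notin M$.
\item The set in the label of every leaf in $M$ is admissible.
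\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from the definition and B1. Part (b) follows from B5, and
part (c) from B4. In (d), the clauses B6 put $p_\ell(r,g)$ and
$p_\ell(g',\bot)$ into $\alpha$, and the claim follows from (a) and (b). For a
leaf $z\in M$, parts (a) and (b) give $p_\ell(z,\bot)\notin\alpha$, so (e)
follows from Lemma~\ref{lem:adm}.
\end{proof}

A \emph{frame} is a tree $T$ of live nodes together with an avoidable element
$h_\ell$ for every block $\ell\in T$. For a frame and a variable $x$, let
$\cC_x$ consist of
\begin{itemize}
\item the sets $U$ such that $m_x(v,U)\in\alpha$ for some $v\in T$, and
\item the sets $A$ such that a leaf $x\in A$ belongs to $M_\ell(h_\ell)$ for
some block $\ell\in T$.
\end{itemize}
By M1, this family contains $\dom(x)$. It is a subfamily of
$\bigcup_{v\in T}\cU_x(v)$, so it is a chain by Lemma~\ref{lem:chain}(b). Its
members are admissible by Lemmas~\ref{lem:adm} and~\ref{lem:block}(e). Let
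$K_x$ be its least member.

\begin{lemma}
\label{lem:assemble}
Fix a frame. For each $x$, choose an admissible set $W_x\subseteq K_x$ and a
value $a_x\in W_x\cap\Delta_x$. Together with $T$ and the sets
$M_\ell=M_\ell(h_\ell)$, these form a witness which satisfies $\alpha$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:block}(a)--(c), the unit clauses B2 and B3, and
$W_x\subseteq K_x$, we have a witness. We check the literals of $\alpha$.

A negative literal $\neg\dv{x=a}$ is satisfied because $a_x\in\Delta_x$. If
$\dv{x=a}\in\alpha$, then $\Delta_x=\{a\}$ by X.

A negative literal $\neg v$ is satisfied because the nodes of $T$ are live. If
$v\in\alpha$, then no node of $\alt(v)$ is live by S. Hence $v\in T$ by
Lemma~\ref{lem:alt}.

If $m_x(v,U)\in\alpha$ and $v\in T$, then $W_x\subseteq K_x\subseteq U$. If
$\neg m_x(v,U)\in\alpha$, then the clause $m_x(v,\emptyset)\to m_x(v,U)$ gives
$v\in\alpha$, and so $v\in T$. Moreover, $W_x\not\subseteq U$ because $W_x$ is
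admissible.

A literal $p_\ell(g,h)\in\alpha$ is satisfied by Lemma~\ref{lem:block}(b), or
trivially if $\ell\notin T$. If $\neg p_\ell(g,h)\in\alpha$, then B1 and B5
give $\neg p_\ell(r,h)\in\alpha$ and then $\neg p_\ell(r,\bot)\in\alpha$. The
last literal is $\ell$. Thus $\ell\in T$, and Lemma~\ref{lem:block}(d)
applies.
\end{proof}

The choice $W_x=K_x$ is always available, and we use it unless we say
otherwise. The next lemma produces frames.

\begin{lemma}
\label{lem:grow}
If $m_x(v,U)\notin\alpha$, then there is a frame with $v\in T$ and
$K_x\not\subseteq U$.
\end{lemma}

\begin{proof}
We construct a tree $T$ containing $v$ such that
\begin{equation}
\label{eq:inv}
m_x(w,\rd{U}{w})\notin\alpha\qquad\text{for all }w\in T.
\end{equation}
This holds for $w=v$. We first climb from $v$ to $\rho$, choosing one parent
at a time. Then we complete this path to a tree by extending it downwards.

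Each step starts at a node $w$ satisfying~\eqref{eq:inv} and has to choose a
member of a group $G$ of $w$. The clause in M2 for $w$, $\rd{U}{w}$ and $G$
shows that $m_x(w',\rd{\rd{U}{w}}{w'})\notin\alpha$ for some $w'\in G$. We
choose this $w'$. The nodes chosen so far lie in a common tree, in which $w$
is on the path between $v$ and $w'$. By Lemma~\ref{lem:round}, $w'$
satisfies~\eqref{eq:inv}.

By~\eqref{eq:inv} and M1, $\alpha$ contains no marker $m_x(w,U')$ with
$w\in T$ and $U'\subseteq U$. The case $U'=\emptyset$ shows that all nodes of
$T$ are live.

It remains to choose $h_\ell$ for each block $\ell\in T$ so that
$M_\ell(h_\ell)$ has no leaf $x\in B$ with $B\subseteq U$. Let
$A=\rd{U}{\ell}$. If $A=\emptyset$, the block has no such leaf, and we take
$h_\ell=\bot$. Otherwise, note that $U\ne\dom(x)$ by M1. Hence the block has a
leaf $z$ labeled with $x\in A$. It is avoidable by~\eqref{eq:inv} and L1, and
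we take $h_\ell=z$. Every leaf $x\in B$ of the block with $B\subseteq U$
satisfies $B\subseteq A$, so it is outside $M_\ell(z)$ by B3.

Thus no member of $\cC_x$ is contained in $U$.
\end{proof}

\begin{lemma}
\label{lem:pc}
For every literal $l\notin\alpha$, some witness satisfies $\alpha$ and
falsifies $l$.
\end{lemma}

\begin{proof}
In each case, the witness is obtained from a frame by
Lemma~\ref{lem:assemble}.
\begin{enumerate}
\item Let $l=m_x(v,U)$. The frame from Lemma~\ref{lem:grow} gives $v\in T$ and
$W_x\not\subseteq U$. With $U=\emptyset$, this covers $l=\neg v$. In
particular, every live node lies in the tree of some frame.

\item Let $l=v$. By S, some $e\in\alt(v)$ is live. Take a frame with $e\in T$.
Then $v\notin T$ by Lemma~\ref{lem:alt}.

\item Let $l=\neg m_x(v,U)$. If $v\notin\alpha$, case~2 gives a witness with
$v\notin T$, which makes the marker true. If $v\in\alpha$, then $U$ is
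admissible by Lemma~\ref{lem:adm}(b). Take a frame with $v\in T$. The sets $U$
and $K_x$ are comparable by Lemma~\ref{lem:chain}(b). Let $W_x$ be the smaller
of them.

\item Let $l=\neg\dv{x=b}$, so $b\in\Delta_x$. By M5, we have
$m_x(e,N_{x,b}(e))\notin\alpha$ for some $e\in E_{x,b}$.
Lemma~\ref{lem:grow} gives a frame with $e\in T$ and
$K_x\not\subseteq N_{x,b}(e)$. Then $b\in K_x$ by Lemma~\ref{lem:exit}(b), and
we choose $a_x=b$.

\item Let $l=\dv{x=b}$. By X, the set $\Delta_x$ contains a value $b'\ne b$.
Apply case~4 to $b'$.

\item Let $l=p_\ell(g,h)$. By B1 and B5, neither $p_\ell(r,h)$ nor
$p_\ell(r,\bot)$ is in $\alpha$. Thus $h$ is avoidable and $\ell$ is live.
Take a frame with $\ell\in T$ and change $h_\ell$ to $h$. Then $g\in M_\ell$
and $h\notin M_\ell$.

\item Let $l=\neg p_\ell(g,h)$. If $\ell\notin\alpha$, case~2 gives a witness
with $\ell\notin T$. Assume that $\ell\in\alpha$, that is,
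$\neg p_\ell(r,\bot)\in\alpha$. If $\alpha$ contained both $p_\ell(h,\bot)$
and $p_\ell(r,g)$, then B5 would give $\neg p_\ell(r,h)\in\alpha$ and then
$l\in\alpha$. So one of these two literals is missing, and case~6 gives a
witness which falsifies it. This witness has $h\in M_\ell$ or
$g\notin M_\ell$, so it makes $p_\ell(g,h)$ true.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:sound} and~\ref{lem:pc}, the formula $\psi$ is PC\@. A
model of $\psi$, viewed as a set of literals, is closed. By
Lemma~\ref{lem:pc}, it is satisfied by a witness, so it is the assignment
defined by that witness. Hence the models of $\psi$ are exactly the
assignments defined by witnesses. By Lemma~\ref{lem:witness}, $\psi$ is an
encoding of $f$.

There are $O(s)$ blocks with at most $s$ vertices each, so groups S and
B1--B6 have total length $O(s^4)$. Now fix a variable $x$. There are $O(sd)$
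markers for $x$. Each block has at most $d$ leaves on $x$, since their sets
form a chain. The groups of all nodes have total size $O(s)$. Hence the
clauses in X, M1--M5 and L1--L3 for $x$ have total length $O(d^2s^2)$. The
skeleton, the sets $\alt(v)$, the cuts and the sets $E_{x,b}$ are all
computable in polynomial time.
\end{proof}

\section{Lower Bounds}
\label{sec:lower}

We use the following theorem of Cavalar, G\"o\"os, Riazanov, Sofronova and
Sokolov~\cite[Theorem~1]{CGRSS25}. Every monotone circuit which decides
whether a bipartite graph $G\subseteq\{1,\dots,k\}^2$ has a perfect matching
has size at least $2^{k^{1/3-o(1)}}$. The transfer to unit propagation is the
argument of Bessiere et al.~\cite{BKNW09}, which we recall.

\begin{lemma}
\label{lem:transfer}
Let $\varphi$ be a CNF formula, $\alpha_0$ a set of literals, and $l_{ij}$
literals for $1\le i,j\le k$. Put
$\alpha_G=\alpha_0\cup\{l_{ij}\mid(i,j)\notin G\}$. Assume that every
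$\alpha_G$ is a partial assignment and that
$\varphi\land\alpha_G\vdash_1\bot$ holds exactly when $G$ has no perfect
matching. Then $\varphi$ has length at least $2^{k^{1/3-o(1)}}$.
\end{lemma}

\begin{proof}
Let $t$ be the length of $\varphi$. One parallel round of unit propagation is
computed by a monotone circuit of size $O(t^2)$ on the indicators of the
derived literals, and $2t$ rounds suffice. Hence a monotone circuit of size
$O(t^3)$ in the indicators of the non-edges of $G$ decides that $G$ has no
perfect matching. Its dual is a monotone circuit for perfect matching.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Use the variables $x_{ij}$ for $1\le i,j\le k$, and let
\[
F_k=\Bigl(\bigwedge_i\bigvee_j(x_{ij}\in A)\Bigr)\land
\Bigl(\bigwedge_j\bigvee_i\bigwedge_{i'\ne i}(x_{i'j}\in B)\Bigr).
\]
This NNF has size $O(k^3)$ and satisfies (a). Choose $a\in A\setminus B$ and
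$b\in B\setminus A$. Let $\alpha_0$ exclude all values other than $a$ and $b$
for every variable, and let $l_{ij}=\neg\dv{x_{ij}=a}$. Under $\alpha_G$, the
pairs $(i,j)$ with $x_{ij}=a$ form a subset of $G$. The constraint $F_k$ says
that this subset has at least one pair in each row and at most one pair in
each column. Such a subset exists if and only if $G$ has a perfect matching.
So every encoding which implements consistency satisfies the assumption of
Lemma~\ref{lem:transfer}.
\end{proof}

The same lemma shows why the models used in~\cite{KS22} cannot be kept. A
\emph{minimal certificate} of a circuit is a subgraph with the following
properties. It contains the root, all edges leaving each of its
$\land$-vertices, and exactly one edge leaving each of its $\lor$-vertices.
Each of its vertices other than the root has an incoming edge in it. For
smooth DNNFs, these are the minimal satisfying subtrees of~\cite{KS22}. In the
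next proposition, we allow gates with any number of inputs.

\begin{proposition}
Let $C_k=\bigwedge_{i=1}^k\bigvee_{j=1}^k e_{ij}$, where
$e_{ij}=z_{ij}\land y_j$. This circuit is monotone and hence weakly
decomposable. Let $\varphi$ be a URC formula which has a variable for each
vertex of $C_k$ and possibly other variables. Assume that its models,
restricted to the vertices, are exactly the vertex sets of the minimal
certificates of $C_k$. Then $\varphi$ has length at least $2^{k^{1/3-o(1)}}$.
\end{proposition}

\begin{proof}
A minimal certificate selects one vertex $e_{ij}$ for each $i$. It contains
all the leaves $y_1,\dots,y_k$ if and only if the selected pairs form a
perfect matching. Apply Lemma~\ref{lem:transfer} with
$\alpha_0=\{y_1,\dots,y_k\}$ and $l_{ij}=\neg e_{ij}$.
\end{proof}

\section{Conclusion and Open Problems}
\label{sec:conclusion}

Under the direct encoding, the polynomial bound of~\cite{KS22} extends from
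DNNFs to nested NNFs, and by Corollary~\ref{cor:dichotomy} it extends to no
hereditary rule beyond them. The corollary says nothing about conditions which
are not hereditary. One such condition is natural, because it keeps the
one-pass satisfiability test correct.

\bigskip
\noindent\textbf{Question 1.} Assume that in every proof tree of an NNF, the
sets imposed on each variable have a least member whenever there are any. Does
the NNF have a PC encoding of polynomial size?

\bigskip
For DNNFs, our bound is weaker than that of~\cite{KS22}, and we have not tried
to optimize it. The term $s^4$ comes from the private copies in the blocks and
from the clauses B5.

\bigskip
\noindent\textbf{Question 2.} What is the smallest $c$ such that every wDNNF
of size $s$ has a PC encoding of length $s^{c+o(1)}$?

\end{document}
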